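# On the Exact Error Probability of Random Linear Streaming Codes: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huang, Guan, Wang, Zhang and Cai derived the slot error probability of large-field Random Linear Streaming Codes (RLSCs) in Gilbert-Elliott symbol erasure channels. Their proof counts the errors between consecutive zeros of the information debt. We give a shorter, self-contained proof that examines a single timeslot. (i) A first-in-first-out queue determines whether the slot is decodable. (ii) Its error probability is then one product of matrices, averaged over a stationary distribution. This covers non-systematic RLSCs with any finite memory and delay, in any irreducible finite-state Markov erasure channel, at any rate below capacity. We recover the original expression term by term. We also reprove the companion theorem for systematic RLSCs of rate $1/2$ and infinite memory, in i.i.d. packet erasure channels with delivery probability $p>1/2$. In that setting the systematic error probability is exactly $p$ times the non-systematic one. Each of the two original formulas needs one small correction, which we identify.

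**Index Terms.** Random linear streaming codes, Gilbert-Elliott channel, information debt, matching, stationary distribution.

## I. Introduction

A real-time receiver must recover each message before a deadline, and there is often no time for a retransmission. Streaming codes meet this need by mixing recent messages into every transmitted packet.

These codes have been studied under two kinds of channel. In the *adversarial* kind, the erasure patterns are restricted and the code must correct all of them [1], [2]. In the *stochastic* kind, the erasures are random and the object of study is the error probability. Building on Martinian's information debt [3], Su, Huang, Lin, Wang and Wang [4] determined the error event of large-field non-systematic RLSCs (NRLSCs), and its probability in i.i.d. channels. Huang, Guan, Wang, Zhang and Cai [5] extended the probability formula to the Gilbert-Elliott symbol erasure channel (G-ESEC), and also treated systematic RLSCs (SRLSCs). Relay networks are considered in [6].

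The analyses in [4]–[6] divide the expected number of errors in a *round*, the interval between two zeros of the debt, by its expected length. With finite memory, the number of errors depends on the last overflow of the debt in the round, which is not a stopping time. The proof in [5] first sums over channel state sequences by induction. It then tracks the conditional state distribution at every successive overflow and solves two infinite systems of iterative equations.

Our aim is to remove these steps. Whether a given slot is decoded within delay $\Delta$ depends only on the current debt and its next $\Delta$ values, so no last overflow has to be located. The contributions are the following.

- First, we prove the main theorem of [5] directly from the code model.
  1. A three-step matching argument gives the error event (Proposition 1).
  2. The Markov property gives the error probability as one matrix product (Theorem 1).
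- Second, we recover the exact form of [5, Theorem 1] from the balance equations and one geometric series (Theorem 2). This step is not needed to compute the error probability. It shows that one factor $\mathbf M$ in [5] should be $\mathbf M^2$.
- Third, we reprove [5, Theorem 2] on rate-$1/2$, infinite-memory SRLSCs (Theorem 3). One detailed-balance identity replaces the Toeplitz diagonalization and the position-by-position count of erasures. For even $\Delta$, one summation limit in [5] must be raised by one.

The error criterion for NRLSCs is due to [4], and the one for SRLSCs is stated in [5]. We prove both. The tools are classical. Missing degrees of freedom are treated as a queue by Sundararajan, Shah and Médard [7]. Our service rule is Glover's greedy matching rule for convex bipartite graphs [8], and our reassignment step is the usual alternating-path argument. Adjoining the channel state to obtain a Markov chain is standard, as is the cycle formula that relates a stationary distribution to a round [9]. No result of [4]–[6] is used in the proofs.

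Section II gives the model. Sections III and IV treat NRLSCs and SRLSCs. Section V works two exact examples, and Section VI concludes.

*Notations:* Intervals such as $[a,b]$ are sets of integers, empty if $b<a$, and $a^+=\max(a,0)$. Distributions are row vectors. The identity matrix is $\mathbf I$, the all-one column is $\vec{\mathbf 1}$, and $\otimes$ is the Kronecker product.

## II. System Model and Definitions

We use the model of [4], [5], with any finite number of channel states.

**Encoder:** In slot $t\ge1$, a vector $\mathbf s(t)$ of $K$ symbols of $GF(2^q)$ arrives. The encoder sends $N$ linear combinations of the symbols of slots $[\max(t-\alpha,1),t]$, where $\alpha$ is the memory length.

**Channel:** The states $a_t$ form an irreducible Markov chain on $[1,L]$, with transition matrix $\mathbf T_1$ and any initial distribution. Let $C_t$ be the number of symbols received in slot $t$. Given the states, the $C_t$ are independent, and the law of $C_t$ depends only on $a_t$. The G-ESEC is the case
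$$\mathbf T_1=\begin{bmatrix}1-p&p\\ r&1-r\end{bmatrix},\qquad p,r\in(0,1).$$

**Decodability:** Every received symbol is a linear equation, which we identify with its coefficient vector. A set of equations *determines* an unknown if the unit vector of that unknown lies in their span.

*Definition 1:* The vector $\mathbf s(t)$ is $\Delta$-decodable if the equations received by slot $t+\Delta$ determine all its symbols. The slot error probability is
$$p_e=\lim_{T\to\infty}\lim_{q\to\infty}\frac1T\sum_{t=1}^T\Pr\big(\mathbf s(t)\text{ is not }\Delta\text{-decodable}\big).\tag{1}$$

**(I) Random coefficients:** The encoding coefficients are uniform on the non-zero field elements. They are independent of each other and of the channel.

**(II) The generalized MDS condition (GMDS):** A square submatrix of the coefficient matrix is invertible whenever its rows can be paired with its columns along non-zero entries.

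Under (I), we may assume (II) when computing (1). Indeed, the determinant of such an $n\times n$ submatrix is a non-zero polynomial of degree $n$ in the coefficients. By the Schwartz-Zippel lemma [10], it vanishes with probability at most $n/(2^q-1)$. Only finitely many submatrices matter for fixed $T$.

## III. The Analysis of Non-systematic RLSCs in Markov Channels

### A. Preliminaries

*Definition 2 ([3], [4]):* Put $\zeta=\alpha K+1$ and $I_d(0)=0$. The information debt evolves by
$$\hat I_d(t)=\big(\min(I_d(t-1),\alpha K)+K-C_t\big)^+,\qquad I_d(t)=\min\big(\zeta,\hat I_d(t)\big).\tag{2}$$

We read (2) as the length of a queue. The queue is defined with variable arrivals, so that it also applies to SRLSCs.

*Definition 3:* A *window system* with memory $\alpha\le\infty$ receives finitely many unknowns and equations, possibly none, in each slot $v\ge1$. An equation of slot $v$ has non-zero coefficients on exactly the unknowns of slots $[v-\alpha,v]$. Number the unknowns in order of arrival. In slot $v$, the *queue* of the system performs three operations.

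1. The new unknowns join the queue.
2. Each new equation in turn *serves* the oldest waiting unknown, which leaves. An equation that finds the queue empty is *idle*.
3. The unknowns of slot $v-\alpha$ that are still waiting *expire* and leave.

A slot is *clear* if the queue is empty after operation 2.

**Proposition 1.** *Consider a window system satisfying GMDS. Let $t$ be a slot with at least one unknown, and let $u\ge t$. The equations received by slot $u$ determine all unknowns of slot $t$ if and only if*
$$\text{there is a clear slot }z\in[t,u]\text{ such that nothing expires in the slots }[t+\alpha,z].\tag{3}$$

The proof is in Appendix A. If (3) holds, the services since the last expiry form an invertible square system. If it fails, the services can be shifted by one place so that they avoid an unknown of slot $t$.

**Corollary 1** (the criterion of [4])**.** *Under GMDS, the vector $\mathbf s(t)$ of an NRLSC is $\Delta$-decodable if and only if the first $z\ge t$ with $I_d(z)=0$ satisfies $z\le t+\Delta$, and $I_d(v)\ne\zeta$ for all $v\in[t+\alpha,z]$.*

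*Proof:* The waiting unknowns are always the most recent ones, so operation 3 removes exactly those in excess of $\alpha K$. By induction, the queue length after operation 2 in slot $v$ is $\hat I_d(v)$. Hence $v$ is clear exactly when $I_d(v)=0$, and has an expiry exactly when $I_d(v)=\zeta$. If some clear slot satisfies (3), so does the first clear slot $z\ge t$. ∎

### B. Characterization of $p_e^{ns}$

Let $\alpha$ and $\Delta$ be finite. Let $\Gamma^a=[\gamma^a_{i,j}]$, $i,j\in[0,\zeta]$, be the transition matrix of (2) across a slot with channel state $a$. Then $X_t=(I_d(t),a_{t+1})$ is a finite Markov chain with transition matrix
$$P\big((i,a),(j,b)\big)=\gamma^a_{i,j}\,\mathbf T_1(a,b).\tag{4}$$

**(III) The return condition:** A state of debt zero can be reached from every state of this chain.

This holds at every rate below capacity, that is, whenever $K$ is less than the stationary mean of $C_t$. Indeed, $I_d(t)\le I_d(t-1)+K-C_t$ as long as $I_d(t)>0$, while $\sum_t(K-C_t)\to-\infty$ almost surely. In the G-ESEC, (III) holds at any rate provided that $C_t>K$ is possible in some state, since the channel can enter that state and stay there. This also covers the G-ESEC at capacity, apart from the trivial case $C_t\equiv K$, where the debt stays at zero and $p_e^{ns}=0$.

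**Lemma 1.** *Under (III), $P$ has a unique stationary distribution $\mu$, and the average of the laws of $X_1,\dots,X_T$ converges to $\mu$.*

*Proof:* Every limit point of these averages is stationary, so only uniqueness needs proof. Two stationary distributions have the same channel marginal, so we can run both on one channel realization. Run a third copy of the debt from $\zeta$. It reaches zero almost surely, by (III) and finiteness. Since (2) is monotone in $I_d(t-1)$, the first two copies are then also zero, and they agree afterwards. Their laws are therefore equal. ∎

Let $A$ be obtained from $P$ by making the states of debt $0$ absorbing. Let $B$ be obtained from $A$ by setting the rows of debt $\zeta$ to zero. Let $\vec v$ be the indicator column of the states of debt $0$.

**Theorem 1.** *Under (III), for all finite $\alpha,\Delta\ge0$, the slot error probability of large-field NRLSCs is*
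$$p_e^{ns}=1-\mu\,A^{\min(\alpha,\Delta)}\,B^{(\Delta-\alpha)^+}\,\vec v.\tag{5}$$

*Proof:* Start the chain at $X_t$ and stop it as soon as the debt is zero. The stopped chain has transition matrix $A$. By Corollary 1, $\mathbf s(t)$ is $\Delta$-decodable exactly when this chain has debt $0$ after $\Delta$ steps, and does not have debt $\zeta$ after $j$ steps for any $j\in[\alpha,\Delta-1]$. Using $B$ in place of $A$ for step $j+1$ deletes the paths that violate the condition at $j$. So the conditional probability of success given $X_t$ is the $X_t$-entry of $A^{\min(\alpha,\Delta)}B^{(\Delta-\alpha)^+}\vec v$. Average over $t$ and apply Lemma 1. ∎

### C. The Expression in Terms of Rounds

Theorem 1 completes the computation of $p_e^{ns}$. We now put the answer in the form given in [5].

Partition $P$ and $\mu$ into blocks $P_{xy}$ and $\mu_x$ according to the debt. The index sets are $0$, $\phi=[1,\zeta-1]$ and $\zeta$, and $+$ stands for $[1,\zeta]$. Put $R=P_{\phi\phi}$, $W=(\mathbf I-R)^{-1}$ and $\psi=(\Delta-\alpha-1)^+$. For $x\in\{0,\zeta\}$, define
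$$\begin{aligned}
T_{0\to0}&=P_{00}+P_{0+}(\mathbf I-P_{++})^{-1}P_{+0},\\
T_{x\to\zeta}&=P_{x\zeta}+P_{x\phi}WP_{\phi\zeta},\\
\vec m_x&=\big[P_{x\zeta}+P_{x\phi}(W+W^2)P_{\phi\zeta}\big]\vec{\mathbf 1},\\
\vec b&=\big[-\min(\alpha,\Delta)P_{\zeta0}-\alpha P_{\zeta\phi}WP_{\phi0}+P_{\zeta\phi}\big(W^2+(\alpha+\psi-\Delta)W\big)R^\psi P_{\phi0}\big]\vec{\mathbf 1}.
\end{aligned}$$

A round starts with $I_d(0)=0$ and ends at the next zero $t_1$ of the debt. If it avoids $\zeta$, put $L_G=(t_1-\Delta-1)^+$ and $L_{B_1}=L_{B_2}=0$. Otherwise, let $\tau^*$ be its last visit to $\zeta$, and put
$$L_G=0,\qquad L_{B_1}=\tau^*,\qquad L_{B_2}=\max(-\alpha,\,t_1-\tau^*-\Delta-1).$$

**Theorem 2** ([5, Theorem 1], with one exponent corrected)**.** *Assume (III), with $\alpha$ and $\Delta$ finite. Then $T_{0\to0}$ has a unique stationary distribution $\pi^{(0)}$. For a round whose first channel state has law $\pi^{(0)}$,*
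$$p_e^{ns}=\frac{\mathbb E\{L_G+L_{B_1}+L_{B_2}\}}{\mathbb E\{t_1\}},\tag{6}$$
*where all the inverses exist and*
$$\mathbb E\{t_1\}=1+\pi^{(0)}P_{0+}(\mathbf I-P_{++})^{-1}\vec{\mathbf 1},\tag{7}$$
$$\mathbb E\{L_G\}=\pi^{(0)}P_{0\phi}W^2R^\Delta P_{\phi0}\vec{\mathbf 1},\tag{8}$$
$$\mathbb E\{L_{B_1}\}=\pi^{(0)}\big[T_{0\to\zeta}(\mathbf I-T_{\zeta\to\zeta})^{-1}\vec m_\zeta+\vec m_0\big],\tag{9}$$
$$\mathbb E\{L_{B_2}\}=\pi^{(0)}T_{0\to\zeta}(\mathbf I-T_{\zeta\to\zeta})^{-1}\vec b.\tag{10}$$

The proof is in Appendix B. The factor $\pi^{(0)}T_{0\to\zeta}(\mathbf I-T_{\zeta\to\zeta})^{-1}$, which [5] obtains from its iterative equations, is just a multiple of $\mu_\zeta$.

*Remark 1 (Translation into the notation of [5]):* Put $\mathbf T_n=\mathbf T_1\otimes\mathbf I_n$, $\mathbf\Gamma_{x,y}=\mathrm{diag}(\Gamma^1_{x,y},\dots,\Gamma^L_{x,y})$ and $\mathbf M=(\mathbf I-\mathbf T_{\zeta-1}\mathbf\Gamma_{\phi,\phi})^{-1}$. Then (4) reads $P_{xy}=\mathbf\Gamma_{x,y}\mathbf T_{|y|}$, where $|y|$ is the number of debt values in $y$. Regrouping factors gives, for $x,y\in\{0,\zeta\}$,
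$$P_{x\phi}W^iR^jP_{\phi y}=\mathbf\Gamma_{x,\phi}\mathbf M^i(\mathbf T_{\zeta-1}\mathbf\Gamma_{\phi,\phi})^j\,\mathbf T_{\zeta-1}\mathbf\Gamma_{\phi,y}\mathbf T_1,$$
$$P_{0+}(\mathbf I-P_{++})^{-1}=\mathbf\Gamma_{0,+}(\mathbf I-\mathbf T_\zeta\mathbf\Gamma_{+,+})^{-1}\mathbf T_\zeta.$$
In [5], the objects $\mathbf\Gamma_{0,+},\mathbf\Gamma_{+,+},\mathbf\Gamma_{+,0},\vec m_\zeta,\vec m_0$ are called $\mathbf\Gamma_s,\mathbf Q,\mathbf\Gamma_e,\vec m,\vec n$. Since $\mathbf T_n\vec{\mathbf 1}=\vec{\mathbf 1}$, our formulas for $L=2$ agree with [5, (22)–(32)], with one exception. The expression for $\mathbb E\{L_G\}$ in [5, (25)] has $\mathbf M$ where (8) gives $\mathbf M^2$. Section V shows that the square is necessary. The case $L>2$ is the extension stated in [5, Corollary 2].

## IV. The Analysis of Systematic RLSCs at Rate 1/2

### A. The Model and Its Error Event

Let $N=2K$ and $\alpha=\infty$. An SRLSC sends $\mathbf s(t)$ itself together with $K$ parity symbols, whose coefficients satisfy (I). Each packet is independently delivered whole with probability $p>1/2$, or erased with probability $\varepsilon=1-p$. Let $e(t)$ be the erasure indicator.

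Subtract the directly received source symbols from the received parity symbols. What remains is a window system satisfying GMDS. An erased slot contributes $K$ unknowns, and a delivered slot contributes $K$ equations. Nothing expires, and the queue length is $KD(t)$, where
$$D(0)=0,\qquad D(t)=\big(D(t-1)+2e(t)-1\big)^+.$$
By Proposition 1, slot $t$ is in error exactly when $e(t)=1$ and $D>0$ throughout $[t,t+\Delta]$.

The NRLSC with the same parameters has the same queue length. Its error event is that $D>0$ throughout $[t,t+\Delta]$.

### B. Characterization of $p_e^{sys}$

Put $\theta=p\varepsilon$, and let $\kappa_n=\frac1{n+1}\binom{2n}{n}$ be the Catalan numbers.

**Theorem 3.** *For $\alpha=\infty$, $K/N=1/2$, finite $\Delta\ge0$, and i.i.d. packet erasures with $p>1/2$,*
$$p_e^{sys}=p\cdot p_e^{ns}=\varepsilon-(2p-1)\Big[\varepsilon\Delta-\sum_{l=1}^{\lfloor\Delta/2\rfloor}(\Delta+1-2l)\kappa_{l-1}\theta^l\Big].\tag{11}$$
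*Equivalently, in the form of [5, Theorem 2] with one summation limit corrected,*
$$p_e^{sys}=\frac{\displaystyle\sum_{l=\lceil\Delta/2\rceil+1}^\infty\theta^l\Big[(2l-\Delta-1)\kappa_{l-1}-\sum_{i=0}^{l-\lceil\Delta/2\rceil-2}\kappa_i\kappa_{l-2-i}(2l-\Delta-3-2i)\Big]}{\displaystyle p+2\theta\int_0^1\Big(1+\frac1{1-2\sqrt\theta\cos\pi y}\Big)\frac{\sin^2\pi y}{1-2\sqrt\theta\cos\pi y}\,dy}.\tag{12}$$

*Proof:* Put $\nu_j=\frac{2p-1}{p}(\varepsilon/p)^j$ for $j\ge0$. This distribution satisfies detailed balance, $\nu_{j-1}\varepsilon=\nu_jp$, and is the limiting law of the aperiodic chain $D$. Let $h_j$ be the probability that $D$, started at $j\ge1$, stays positive for $\Delta$ steps. The two error events give
$$p_e^{sys}=\sum_{j\ge1}\nu_{j-1}\,\varepsilon\,h_j=p\sum_{j\ge1}\nu_jh_j=p\cdot p_e^{ns}.$$

Let $t_1$ be the first return time of $D$ to zero. The expected number of visits to $j$ during $[0,t_1)$ is $\nu_j/\nu_0$ [9, Section 1.7]. Hence $\mathbb E\{t_1\}=1/\nu_0$. By the Markov property, $p_e^{ns}=\nu_0S$, where $S=\mathbb E\{(t_1-\Delta-1)^+\}$ is the mean number of NRLSC errors in a round. Therefore
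$$p_e^{sys}=\frac{pS}{\mathbb E\{t_1\}}=(2p-1)S.\tag{13}$$

A round of length $2l$ consists of an up-step, a Dyck path of length $2l-2$, and a down-step. So the law of $t_1$ is
$$\Pr(t_1=1)=p,\qquad \Pr(t_1=2l)=\kappa_{l-1}\theta^l\quad(l\ge1).\tag{14}$$
Substituting $S=\mathbb E\{t_1\}-(\Delta+1)+\mathbb E\{(\Delta+1-t_1)^+\}$ into (13) gives (11). Appendix C checks that the numerator and denominator of (12) are $pS$ and $\mathbb E\{t_1\}$. ∎

*Remark 2 (The summation limit):* In [5], the inner sum of (12) ends at $l-\lfloor\Delta/2\rfloor-3$. This agrees with our limit for odd $\Delta$, including the value $\Delta=5$ used to test the formula there. For even $\Delta$, it omits the last term.

*Remark 3 (The limit $\alpha\to\infty$):* The same values are obtained as limits of finite-memory error probabilities. The finite-memory queue is never longer than the infinite-memory one, and the two coincide throughout every round of $D$ of length at most $\alpha$. So the error probabilities differ by at most the long-run fraction of slots in longer rounds. This fraction is $\nu_0\sum_{k>\alpha}k\Pr(t_1=k)$, which tends to zero.

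## V. Numerical Results

The following values are exact evaluations of the formulas.

For NRLSCs, take $K=1$, $N=2$ and $\alpha=1$. In both channel states, let $C_t$ equal $0,1,2$ with probabilities $\frac14,\frac14,\frac12$. The rate is below capacity. The debt alone is then a Markov chain, with transition matrix
$$\begin{bmatrix}3/4&1/4&0\\1/2&1/4&1/4\\1/2&1/4&1/4\end{bmatrix}$$
and stationary distribution $(\frac23,\frac14,\frac1{12})$. Here $\mathbb E\{t_1\}=\frac32$ and $\mathbb E\{L_{B_1}\}=\frac14$.

| $\Delta$ | $\mathbb E\{L_G\}$ | $\mathbb E\{L_{B_2}\}$ | $p_e^{ns}$ by (5) | $p_e^{ns}$ by (6) | With $\mathbf M$ in place of $\mathbf M^2$ |
|---|---|---|---|---|---|
| 0 | 2/9 | 1/36 | 1/3 | 1/3 | 8/27 |
| 1 | 1/18 | −1/18 | 1/6 | 1/6 | 17/108 |
| 2 | 1/72 | −11/144 | 1/8 | 1/8 | 53/432 |

At $\Delta=0$, a slot fails exactly when its debt is positive, so the value must be $1/3$.

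For SRLSCs, take $p=3/4$.

| $\Delta$ | 0 | 1 | 2 | 3 |
|---|---|---|---|---|
| Theorem 3 | 1/4 | 1/8 | 3/32 | 1/16 |
| With the summation limit of [5] | 9/32 | 1/8 | 51/512 | 1/16 |

At $\Delta=0$, a slot fails exactly when its packet is erased, so the value must be $1/4$.

## VI. Conclusion

In a Markov channel satisfying the return condition, the error probability of large-field NRLSCs with finite memory and delay follows from a queue and a stopped Markov chain. The round-based expression of [5], with one exponent corrected, is the same quantity written through the balance equations. For rate $1/2$, infinite memory and i.i.d. packet erasures with $p>1/2$, the same queue shows that systematic encoding multiplies the error probability by $p$. Proposition 1 also applies to SRLSCs of finite memory in packet erasure channels. Their queue depends on the arrival times of the waiting unknowns, and we have not derived a comparably compact formula for them.

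## Appendix A: Proof of Proposition 1

Consider only the slots up to $u$. Call an equation *active* if it serves an unknown, and let $V$ be the span of the active equations. An unknown served in slot $v$ arrived in $[v-\alpha,v]$. So each active equation has a non-zero coefficient on the unknown it serves.

*Step 1: For any $t\ge1$, condition (3) puts the unit vectors of all unknowns of slots $[t,z]$ in $V$.*

Let $\tau$ be the last slot up to $z$ with an expiry, and put $\tau=0$ if there is none. Let $U$ be the set of unknowns of slots $(\tau-\alpha,z]$. By (3), $\tau<t+\alpha$, so $U$ contains the unknowns of slots $[t,z]$.

No member of $U$ was served by slot $\tau$: if $\tau>0$, an older unknown was still waiting after the services of that slot. No member of $U$ has expired by slot $z$, and none is left waiting, since $z$ is clear. After slot $\tau$, the queue holds nothing older than $U$. Service therefore pairs $U$ bijectively with the active equations of slots $(\tau,z]$.

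These equations involve only unknowns in $U$. By GMDS they form an invertible system, which proves the claim. In particular, (3) is sufficient.

*Step 2: Every idle equation lies in $V$.*

If an equation of slot $z$ is idle, then $z$ is clear and nothing expires in it. Apply Step 1 with $\max(z-\alpha,1)$ in place of $t$. It shows that $V$ contains the unit vector of every unknown in that equation. Thus $V$ is the span of all received equations.

*Step 3: Condition (3) is necessary.*

Suppose (3) fails, and let $c$ be the last unknown of slot $t$. Let $d\ge c$ be the first unknown that is either unserved by slot $u$, or served before $d+1$ has arrived. It exists, because the newest unknown has one of these properties.

Assume that $d$ is served, in slot $z\in[t,u]$. It is then the newest unknown, so $z$ is clear. The unknowns $c,\dots,d$ are all served. So are the other unknowns of slot $t$, which precede $c$ and share its deadline. Hence no unknown of slots $[t,z]$ expires, and (3) holds, a contradiction. So $d$ is unserved.

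For $c\le j<d$, the equation serving $j$ also involves $j+1$, which had already arrived and is no older than $j$. Reassign each of these equations from $j$ to $j+1$. All active equations are now paired, along non-zero coefficients, with distinct unknowns other than $c$. By GMDS, they are linearly independent even after column $c$ is deleted. No combination of them can therefore equal the unit vector of $c$. By Step 2, $c$ is not determined. ∎

## Appendix B: Proof of Theorem 2

### A. The Balance Equations

By (III), $P_{++}^n\to0$, and hence $R^n\to0$. So $\mathbf I-P_{++}$ and its principal block $\mathbf I-R$ are invertible. The Schur complement of that block is $\mathbf I-T_{\zeta\to\zeta}$, which is therefore invertible too.

The equation $\mu P=\mu$ is equivalent to
$$\mu_+=\mu_0P_{0+}(\mathbf I-P_{++})^{-1},\qquad\mu_0=\mu_0T_{0\to0}.\tag{15}$$
Thus $\lambda=\mu_0\vec{\mathbf 1}$ is positive, and by Lemma 1, $\pi^{(0)}=\mu_0/\lambda$ is the unique stationary distribution of $T_{0\to0}$.

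If we instead eliminate only $\mu_\phi=(\mu_0P_{0\phi}+\mu_\zeta P_{\zeta\phi})W$, we get $\mu_\zeta=\mu_0T_{0\to\zeta}+\mu_\zeta T_{\zeta\to\zeta}$. That is,
$$\mu_\zeta/\lambda=\pi^{(0)}T_{0\to\zeta}(\mathbf I-T_{\zeta\to\zeta})^{-1}.\tag{16}$$

### B. The Ratio

Expand the inverse in (15) as $\sum_{n\ge0}P_{++}^n$. This shows that $\mu/\lambda$ lists the expected numbers of visits to the states during $[0,t_1)$. The event $\{t<t_1\}$ depends only on $X_0,\dots,X_t$. So the Markov property gives the cycle formula
$$\mathbb E\Big\{\sum_{t=0}^{t_1-1}f(X_t,X_{t+1},\dots)\Big\}=\frac1\lambda\,\mathbb E_\mu\{f(X_0,X_1,\dots)\}\tag{17}$$
for every $f$ that is integrable under the stationary chain. Taking $f=1$ gives $\mathbb E\{t_1\}=1/\lambda$, which is (7) by (15).

Next let $f$ indicate failure of the criterion in Corollary 1. By the proof of Theorem 1, $\mathbb E_\mu\{f\}=p_e^{ns}$. Time $0$ does not fail. A slot $t\in(0,t_1)$ fails exactly when $t\le t_1-\Delta-1$, or when $\tau^*$ exists and $t\le\tau^*-\alpha$.

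The debt rises by at most $K$ per slot, so $\tau^*>\alpha$ whenever it exists. The number of failures is thus $\max(\tau^*-\alpha,\,t_1-\Delta-1)$ if the round visits $\zeta$, and $(t_1-\Delta-1)^+$ otherwise. In both cases it equals $L_G+L_{B_1}+L_{B_2}$, and (17) gives (6).

### C. The Three Expectations

Cut the round into segments at its visits to debt $0$ or $\zeta$. By definition, each of the three variables is a sum of weights $w(k)$ over certain segments, where $k$ is the segment length:

| Variable | Segments | $w(k)$ |
|---|---|---|
| $L_G$ | $0\to0$ | $(k-1-\Delta)^+$ |
| $L_{B_1}$ | $0\to\zeta$ and $\zeta\to\zeta$ | $k$ |
| $L_{B_2}$ | $\zeta\to0$ | $-\alpha+(k-1-\Delta+\alpha)^+$ |

In (17), let $f=w(k)$ if the path begins with an $x\to y$ segment of length $k$, and $f=0$ otherwise. This is integrable because $R^n$ decays geometrically. The expected total weight of the $x\to y$ segments is therefore
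$$\frac{\mu_x}{\lambda}\Big[w(1)P_{xy}+P_{x\phi}\Big(\sum_{k\ge2}w(k)R^{k-2}\Big)P_{\phi y}\Big]\vec{\mathbf 1}.\tag{18}$$

We have $\sum_{i\ge0}R^i=W$ and $\sum_{i\ge0}(i+1)R^i=W^2$. Hence, for any integer $d$ and either choice $s\in\{d^+,(d-1)^+\}$,
$$\sum_{k\ge2}(k-1-d)^+R^{k-2}=\sum_{i\ge0}(i+1+s-d)R^{i+s}=\big(W^2+(s-d)W\big)R^s.$$
Use this in (18) with $(d,s)=(\Delta,\Delta)$, $(-1,0)$ and $(\Delta-\alpha,\psi)$ for the three rows of the table. Substituting $\mu_0/\lambda=\pi^{(0)}$ and (16) gives (8), (9) and (10). ∎

## Appendix C: Proof of Equation (12)

*The numerator.* By (14),
$$S=\sum_{m\ge\lceil\Delta/2\rceil+1}(2m-\Delta-1)\kappa_{m-1}\theta^m,$$
which is the first part of the numerator. In the subtracted double sum, put $m=l-1-i$. That sum factors as
$$S\sum_{i\ge0}\kappa_i\theta^{i+1}=S\Pr(t_1>1)=\varepsilon S.$$
The numerator is therefore $S-\varepsilon S=pS$.

*The denominator.* Put $g=2\sqrt\theta\cos\pi y$, so that $|g|\le2\sqrt\theta<1$. Then
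$$\Big(1+\frac1{1-g}\Big)\frac1{1-g}=\sum_{j\ge0}(j+2)g^j$$
uniformly in $y$. The odd powers integrate to zero against $\sin^2\pi y$. For the even powers, $\int_0^1(2\cos\pi y)^{2n}dy=\binom{2n}n$ gives
$$2\int_0^1(2\cos\pi y)^{2n}\sin^2\pi y\,dy=2\binom{2n}{n}-\frac12\binom{2n+2}{n+1}=\kappa_n.$$
The denominator is therefore $p+\sum_{n\ge0}(2n+2)\kappa_n\theta^{n+1}$, which equals $\mathbb E\{t_1\}$ by (14). Equation (12) now follows from (13). ∎
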